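# The Limits of Splitting Function-Free Answer Set Programs by Intensionality Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

The Splitting Theorem of Fandinno and Lierler divides a logic program along first-order conditions on the arguments of its predicates. For function-free programs, we ask whether it can separate two quantifier-free classes of atoms whenever ground splitting separates them on every finite input. It can if the inputs are restricted only by constraints without negation or equality; doubly exponentially many parts then suffice and are sometimes necessary. On linearly ordered inputs it cannot, although its conclusion can still be achieved on finite interpretations. Under one key constraint, even that conclusion can be unattainable. We give a seven-rule program for which it fails for every choice of statements, finite modules and finite approximator over the same signature, with or without a linear order.

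## Introduction

In answer set programming, a search problem is described by a logic program whose stable models are its solutions. Large programs are understood and verified in pieces, and the tool that justifies this is *splitting* (Lifschitz and Turner 1994). A ground program can be split along the strongly connected components of its positive dependency graph (Oikarinen and Janhunen 2008; Janhunen et al. 2009). A program with variables has one ground instance per input, and a proof of its correctness needs a single splitting that serves all of them.

Ferraris et al. (2009) obtain such splittings by assigning whole predicates to modules. Fandinno and Lierler (2023) assign individual atoms, using first-order formulas called *intensionality statements*. Their method rewrites the program into a strongly equivalent one and then tests a dependency graph. An *approximator*, that is, a theory true in all stable models, may be used to discard edges.

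How much of the gap between ground and first-order splitting remains, and how much of it could a better theorem close? Consider an example. Write $\alpha(X)$ for "$a(X),\ \mathit{not}\ b(X)$" and $\beta(X)$ for "$b(X),\ \mathit{not}\ a(X)$". Let $\Pi_{\rm key}$ consist of the seven rules

$$
\begin{aligned}
r(X)&\leftarrow s(X)\\
r(X)&\leftarrow r(Y),\ e(X,Y),\ \kappa\\
r(Y)&\leftarrow r(X),\ e(X,Y),\ \kappa
\end{aligned}\tag{1}
$$

where $\kappa$ ranges over "$\mathit{not}\ a(X),\ \mathit{not}\ b(X)$", "$\alpha(X),\alpha(Y)$" and "$\beta(X),\beta(Y)$". Assume that the input satisfies the key constraint

$$\leftarrow e(X,Y),\ e(X,Z),\ Y\neq Z. \tag{2}$$

Call an $e$-edge a *link* if it satisfies some $\kappa$. By (2), every element has at most one outgoing link. Hence elements joined by an undirected path of links have a common descendant, counting each element as its own descendant. Descendants of $\alpha$-elements satisfy $\alpha$, and likewise for $\beta$. So every ground instance falls into two independent programs, one defining $r$ on the $\alpha$-elements and the other defining it on the $\beta$-elements.

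We prove that this splitting has no first-order counterpart over the same signature. The modules may be arbitrary finite theories, unrelated to the rules in (1), so no weakening of the hypotheses of the Splitting Theorem can help. We also settle two other kinds of input. The table records whether every separation available in all ground instances can be realized.

| Assumption on finite inputs | By the Splitting Theorem | By some finite modules, on finite interpretations |
|---|---|---|
| None, or positive constraints | Yes, with doubly exponentially many parts in the worst case | Yes |
| Linear order | No | Yes, with two parts |
| Key constraint, with or without order | No | No |

We know of no earlier completeness theorem or lower bound of this kind. Fandinno and Lifschitz (2022) show that one particular smaller dependency graph is unsound for splitting. Fandinno, Lierler and Schaub (2026) restrict intensionality statements to obtain a polynomial-time test. Ji et al. (2015) split ground programs at arbitrary sets by adding atoms. Partitions by arguments have also been studied for parallel evaluation of Datalog without communication (Wolfson and Silberschatz 1988; Seib and Lausen 1991).

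We first recall the Splitting Theorem and make the comparison with ground splitting precise. We then treat the three rows of the table in turn. Proofs follow the references.

## Preliminaries

**Signatures and programs.** Signatures are finite, have one sort, and have no function constants other than object constants. In particular, there is no arithmetic. Predicates are divided into *input* predicates, of positive arity, and *defined* predicates.

A *program* is a finite set of rules $B\to H$, read with their universal closure. Here $B$ is a conjunction of atomic formulas preceded by at most two negations, and $H$ is a disjunction of atoms with defined predicates. A rule with empty head is a *constraint*.

**Here-and-there.** For an interpretation $I$, let $At(I)$ be the set of atoms $p(\mathbf d)$ true in $I$. For $\mathcal H\subseteq At(I)$, the pair $\langle\mathcal H,I\rangle$ satisfies $p(\mathbf d)$ if $p(\mathbf d)\in\mathcal H$. Equality, $\bot$, $\wedge$, $\vee$ and the quantifiers are evaluated as usual. The pair satisfies $F\to G$ if $I\models F\to G$ and, whenever the pair satisfies $F$, it satisfies $G$.

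Given a model $I$ of a theory $\Gamma$, a set $U\subseteq At(I)$ is *unfounded* for $\Gamma$ if $\langle At(I)\setminus U,I\rangle$ satisfies $\Gamma$.

**Intensionality statements.** A statement $\mu$ assigns a formula $\mu^p(\mathbf X)$ to each predicate $p$. We call $p(\mathbf d)$ a *$\mu$-atom* if $\mu^p(\mathbf d)$ holds, and write $At(I,\mu)$ for the set of true $\mu$-atoms. A model $I$ of $\Gamma$ is *$\mu$-stable* if no nonempty subset of $At(I,\mu)$ is unfounded. This restates the definition by excluded-middle axioms of Fandinno and Lierler (2023). They also restrict the predicates that may occur in $\mu^p$. Our constructions obey that restriction, and our lower bounds do not need it.

Throughout, $\lambda$ assigns $\top$ to defined predicates and $\bot$ to input predicates. A *partition* is a finite set $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ of statements, called *parts*. For each $p$, the formulas $\lambda_i^p$ must be pairwise contradictory, and their disjunction must be equivalent to $\lambda^p$.

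One theory is a *rewriting* of another if they have the same models and, in each model $I$, the same unfounded subsets of $At(I,\lambda)$. This is the condition for strong equivalence in Proposition 1 of Fandinno and Lierler. An *approximator* of $\Gamma$ is a theory true in all $\lambda$-stable models of $\Gamma$.

**The Splitting Theorem.** For theories $\Gamma$ and $\Phi$, the graph $\mathfrak G_{\Lambda,\Phi}(\Gamma)$ has a vertex $(p,\lambda_i)$ whenever $\Phi\cup\{\exists\mathbf X\,\lambda_i^p(\mathbf X)\}$ is satisfiable. Suppose that $\Gamma$ consists of rules, possibly with an added *guard*: $\neg\neg G\wedge B\to H$. Consider, in all models of $\Phi$, the instances whose antecedent is true.

- There is an edge from $(p,\lambda_i)$ to $(q,\lambda_j)$ if some such instance has a true $\lambda_i$-atom $p(\mathbf d)$ in $H$ and a nonnegated $\lambda_j$-atom $q(\mathbf e)$ in $B$.
- $\Gamma$ is *$\Phi$-negative* on $\lambda_j$ if no such instance has a true $\lambda_j$-atom in $H$.

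The partition is *separable* if no infinite walk visits two different parts infinitely often. Fandinno and Lierler extend these notions to arbitrary theories and prove the following. (Facts, and other sentences that are not rules, are read as having the body $\top$.)

**Splitting Theorem.** *Let $\Phi$ be an approximator of $\Gamma=\Gamma_1\cup\dots\cup\Gamma_n$. Suppose that $\Lambda$ is separable on $\mathfrak G_{\Lambda,\Phi}(\Gamma)$ and that $\Gamma_i$ is $\Phi$-negative on $\lambda_j$ whenever $i\ne j$. Then*

$$I\text{ is a }\lambda\text{-stable model of }\Gamma\iff I\models\Phi\text{ and }I\text{ is a }\lambda_i\text{-stable model of }\Gamma_i\text{ for all }i.\tag{3}$$

We need just one property of the graph for arbitrary theories. For $x=p(\mathbf d)\in At(I,\lambda_i)$, let $[x]=(p,\lambda_i)$.

**Restriction Property.** *Let $I\models\Gamma\cup\Phi$, let $U\subseteq At(I,\lambda)$ be unfounded for $\Gamma$, and let $W$ be a set of vertices of $\mathfrak G_{\Lambda,\Phi}(\Gamma)$ that no edge leaves. Then $\{x\in U:[x]\in W\}$ is unfounded for $\Gamma$.*

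This combines Lemmas 5 and 16 of the extended version of their paper. Lemma 16 is stated for two parts, but its proof does not use their number.

## Ground Splitting and First-Order Splitting

An *assumption* $\Psi$ is a finite set of constraints over input predicates and equality. A *$\Psi$-input* is a finite interpretation of the object constants and input predicates that satisfies $\Psi$. An instance of a rule is *active* if its input literals, equalities and inequalities are true.

The *ground graph* of a program $\Pi$ on an input $D$ has the defined atoms over $D$ as vertices. Each active instance contributes edges from each head atom to the nonnegated defined body atoms and to the other head atoms. The edges between head atoms keep a disjunctive rule in one module, as the negativity hypothesis requires. A *component* is a strongly connected component of this graph.

Every program has trivial splittings, so we must say what a splitting is to achieve. A *request* is a pair $(\alpha,\beta)$ of statements that describe disjoint sets of defined atoms by quantifier-free formulas without defined predicates.

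- The request is *feasible* for $\Pi$ under $\Psi$ if, on every $\Psi$-input, no component contains both an $\alpha$-atom and a $\beta$-atom.
- A partition *meets* the request if each part avoids $\alpha$ or avoids $\beta$. Part $\lambda_i$ *avoids* $\alpha$ if $At(I,\lambda_i)$ contains no $\alpha$-atom for every finite model $I$ of $\Pi\cup\Psi$.

For instance, the introduction shows that the request with $\alpha^r=\alpha(X)$ and $\beta^r=\beta(X)$ is feasible for $\Pi_{\rm key}$ under (2).

We distinguish the hypotheses of the Splitting Theorem from its conclusion. In both definitions below, all formulas are over the given signature.

- $\Lambda$ is *certified* for $\Pi\cup\Psi$ if there are finite theories $\Phi,\Gamma_1,\dots,\Gamma_n$ that satisfy the hypotheses of the theorem and such that $\Gamma_1\cup\dots\cup\Gamma_n$ is a rewriting of $\Pi\cup\Psi$.
- $\Lambda$ *decomposes* $\Pi\cup\Psi$ if there are any finite theories $\Phi,\Gamma_1,\dots,\Gamma_n$ such that (3), with $\Pi\cup\Psi$ in place of $\Gamma$, holds for all finite $I$.

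Certified partitions are those that the method of Fandinno and Lierler can justify. They decompose the program, and so would the partitions justified by any stronger theorem with conclusion (3) and finite modules and approximator.

Our positive results use the following modules. The *guarded copy* $\Pi[\lambda_i]$ contains the constraints of $\Pi\cup\Psi$. For each other rule $B\to H$ of $\Pi$, with first head atom $p(\mathbf t)$, it contains

$$\neg\neg\lambda_i^p(\mathbf t)\wedge B\to H.$$

The union of the guarded copies is a rewriting of $\Pi\cup\Psi$, because every instance satisfies exactly one guard. Ground splitting then takes the following form.

**Proposition 1.** *Suppose that the parts of $\Lambda$ mention no defined predicates and that, on every $\Psi$-input, each component lies within one part. Then $\Lambda$ decomposes $\Pi\cup\Psi$, with $\Phi=\emptyset$ and $\Gamma_i=\Pi[\lambda_i]$.*

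## Limits of Splitting with Intensionality Statements

### Inputs with Positive Constraints

An assumption is *positive* if its constraints contain neither negation nor equality in their bodies. Examples are the empty assumption, disjointness of two input predicates, and the absence of closed walks of a given length. Under positive assumptions, the Splitting Theorem misses no feasible request.

**Theorem 1 (Completeness).** *Let $\Pi$ be a function-free program and $\Psi$ a positive assumption. Every request feasible for $\Pi$ under $\Psi$ is met by a certified partition with at most $2^{2^{O(N\log N)}}$ parts. Here $N$ bounds the size of $\Pi\cup\Psi$, the number of symbols and their arities. If $\Psi$ is empty, the parts are quantifier-free.*

Although a request has only two sides, a doubly exponential number of parts cannot be avoided. Consider the rules

$$g(X)\leftarrow s(X)\qquad g(Y)\leftarrow g(X),\,e(X,Y)\qquad p(o)\leftarrow g(o),\tag{4}$$

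where $o$ is an object constant. Let $0$ and $1$ be two more object constants. For $1\le i\le m$, define the $m$-tuples

$$\mathbf u_i=(Z_1,\dots,Z_{i-1},0,1,\dots,1),\qquad \mathbf u_i^+=(Z_1,\dots,Z_{i-1},1,0,\dots,0).$$

Program $\Pi_m$ consists of (4) and the rules

$$
\begin{aligned}
q(X,Y,0,\dots,0)&\leftarrow p(X),\ \mathit{node}(Y),\ 0\ne1\\
q(X,Y,\mathbf u_i^+)&\leftarrow q(X,Y,\mathbf u_i),\ \mathit{bit}(X,\mathbf u_i),\ \mathit{bit}(Y,\mathbf u_i)\\
q(X,Y,\mathbf u_i^+)&\leftarrow q(X,Y,\mathbf u_i),\ \mathit{not}\ \mathit{bit}(X,\mathbf u_i),\ \mathit{not}\ \mathit{bit}(Y,\mathbf u_i)\\
p(Y)&\leftarrow q(X,Y,\mathbf Z),\ \mathit{not}\ \mathit{bit}(X,\mathbf Z),\ \mathit{bit}(Y,\mathbf Z).
\end{aligned}\tag{5}
$$

Its defined predicates are $g$, $p$ and $q$, and its size is $O(m^2)$. Each element carries a number with $2^m$ binary digits, and (5) passes $p$ from smaller to larger numbers. The rules in (4) prevent an approximator from simply describing the stable models. By the *request $(p,q)$* we mean the request whose two sides are all $p$-atoms and all $q$-atoms.

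**Theorem 2 (Number of parts).** *Let $m\geq1$. The request $(p,q)$ is feasible for $\Pi_m$ under the empty assumption, and a two-part partition that meets it decomposes $\Pi_m$. Every certified partition that meets it has at least $2^{2^m}$ parts, even if the rewriting and the approximator may be infinite.*

The proof uses only separability and the Restriction Property. The bound therefore survives any sharpening of the graph that keeps its vertices and that property.

### Ordered Inputs

Let $\Psi_{\rm ord}$ be the constraints saying that the input predicate $<$ is a strict linear order. Let $\Pi_<$ consist of (4) and the rules

$$q(Y)\leftarrow p(X),\ X<Y\qquad\qquad p(X)\leftarrow q(X).\tag{6}$$

**Theorem 3 (Ordered inputs).**

(a) *The request $(p,q)$ is feasible for $\Pi_<$ under $\Psi_{\rm ord}$. No certified partition meets it, even if the rewriting and the approximator may be infinite.*

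(b) *For every function-free program $\Pi$, every request feasible under $\Psi_{\rm ord}$ is met by a quantifier-free partition with two parts that decomposes $\Pi\cup\Psi_{\rm ord}$.*

On ordered inputs, then, intensionality statements are expressive enough, and the loss comes from the hypotheses of the theorem.

### Inputs with a Key Constraint

We return to program (1), with $r$ as its only defined predicate. Here the conclusion itself is out of reach.

**Theorem 4 (No decomposition).** *Let $\Psi$ be (2), alone or together with $\Psi_{\rm ord}$. The request $(\alpha,\beta)$ is feasible for $\Pi_{\rm key}$ under $\Psi$, but no partition that meets it decomposes $\Pi_{\rm key}\cup\Psi$.*

It is not enough to observe that reachability is not first-order. Stability of a module is a second-order condition, and the module $\Pi_{\rm key}$ itself detects unreachable elements. Nor does the classical result that connectivity is not in monadic NP apply (Fagin 1975; with order, Schwentick 1996). An unfounded set witnesses *dis*connectedness, which is in monadic NP. Our proof belongs to the same tradition of cut-and-paste arguments, but it exploits the fact that each module must find its witness inside its own part.

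Two restrictions in Theorem 4 are necessary. The theories must be finite, because an infinite approximator can exclude the unstable finite interpretations one by one. The signature must be fixed, because Proposition 1 would apply if the input also supplied a predicate marking the elements that have an $\alpha$-descendant.

## Conclusions

For function-free programs and positive assumptions, the Splitting Theorem meets every feasible request, at a doubly exponential worst-case cost in parts. With an order, its hypotheses exclude splittings that its conclusion can express on finite interpretations. With a key constraint, the conclusion is too restrictive. A method that handles program (1) by finite means must change the framework, for example by adding predicates or by allowing statements beyond first-order logic. We leave open an exact description of the assumptions under which the Splitting Theorem is complete.

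## Proof of the Completeness Theorem

**Proof of Proposition 1.** Let $I$ be finite. Both sides of (3) imply $I\models\Pi\cup\Psi$, so assume this.

A set $U\subseteq At(I,\lambda_i)$ is unfounded for $\Pi[\lambda_j]$ whenever $j\neq i$. Indeed, constraints true in $I$ hold in every $\langle\mathcal H,I\rangle$. Any other instance with a true antecedent has a true head atom, and all its head atoms lie in one component, hence in part $\lambda_j$. So $U$ is unfounded for $\Pi\cup\Psi$ iff it is unfounded for $\Pi[\lambda_i]$.

It remains to show that every nonempty $U\subseteq At(I,\lambda)$ unfounded for $\Pi\cup\Psi$ has a nonempty unfounded subset inside one component. Choose a component $C$ that meets $U$ and from which no other component meeting $U$ is reachable.

Suppose that an instance fails after $U\cap C$ is removed. It is then active and has a head atom in $U\cap C$. Its nonnegated defined body atoms are reachable from $C$ and lie outside $U\cap C$, so they lie outside $U$. The instance therefore also fails after $U$ is removed, a contradiction. Hence $U\cap C$ is unfounded. ∎

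Fix a positive assumption $\Psi$. We refine predicates by types, as is common in the static analysis of Datalog (Levy et al. 1993). The idea of recording fragments of forbidden patterns in the types comes from the theory of universal structures (Cherlin, Shelah and Shi 1999; Hubička and Nešetřil 2015).

A *piece* in fresh variables $\mathbf X$ is obtained from the body of a constraint of $\Psi$ in three steps. Delete some atoms, substitute members of $\mathbf X$ or object constants for some variables, and existentially quantify the remaining variables.

The *basic formulas* in $\mathbf X$ are the pieces and the atomic formulas built from input predicates, equality, $\mathbf X$ and object constants. The *type* of a tuple is the set of basic formulas that it satisfies. The type of an atom $p(\mathbf d)$ is the pair of $p$ and the type of $\mathbf d$. The *support* of a tuple consists of its members and the values of the object constants.

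Suppose that $\mathbf d$ in $D$ and $\mathbf d'$ in $D'$ have the same type. Then $\mathbf d\mapsto\mathbf d'$ induces an isomorphism between their supports. To *glue* $D$ and $D'$, identify the supports along this isomorphism, keep all other elements distinct, and take the union of the relations. Both $D$ and $D'$ are substructures of the result.

**Lemma 1.** *The result $E$ of gluing two $\Psi$-inputs $D$ and $D'$ is a $\Psi$-input. Every tuple of $D$ or $D'$ keeps its type in $E$.*

*Proof.* Let $S$ be the common support. Suppose that an assignment $v$ satisfies, in $E$, a set $Q$ of atoms from one constraint. We claim that $Q$ is satisfied in $D$ by an assignment that agrees with $v$ on all variables that $v$ sends into $D$.

Let $Q'$ consist of the atoms of $Q$ with a variable sent into $D'\setminus S$. These atoms hold in $D'$, so all their variables are sent into $D'$. Each value in $S$ is named by a member of $\mathbf d'$ or by a constant. Thus $Q'$ yields a piece true of $\mathbf d'$ in $D'$, and hence of $\mathbf d$ in $D$. Use its witnesses in $D$ as new values for the variables sent into $D'\setminus S$. The atoms of $Q\setminus Q'$ already hold in $D$ and are unaffected. This proves the claim.

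By the claim, a violation of $\Psi$ in $E$ would give one in $D$. Also, a piece true in $E$ of a tuple of $D$ is true of it in $D$. The converse holds because pieces are existential, and atomic formulas are preserved because $D$ is a substructure. The argument for $D'$ is symmetric. ∎

We use the following result of Herwig and Lascar (2000, Theorem 3.2). Fix a finite relational signature and a finite set $\mathcal F$ of finite structures. Call a structure *$\mathcal F$-free* if no member of $\mathcal F$ maps homomorphically into it. Suppose that a partial automorphism of a finite structure $D$ extends to an automorphism of some $\mathcal F$-free extension of $D$. Then it extends to an automorphism of a finite $\mathcal F$-free extension of $D$.

**Lemma 2.** *If $\mathbf d$ and $\mathbf d'$ have the same type in a $\Psi$-input $D$, then some $\Psi$-input extending $D$ has an automorphism that maps $\mathbf d$ to $\mathbf d'$.*

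*Proof.* Take copies $D_j$ of $D$ for $j\in\mathbb Z$, with $D_0=D$. Glue the tuple $\mathbf d'$ of $D_j$ to the tuple $\mathbf d$ of $D_{j+1}$, adding the copies one at a time at alternate ends. By Lemma 1, types are preserved and every stage satisfies $\Psi$. So the union satisfies $\Psi$ and extends $D$. The construction is invariant under the shift $D_j\to D_{j+1}$. The shift is therefore an automorphism, and it maps $\mathbf d$ to $\mathbf d'$.

Now replace each object constant by a unary predicate true of its value. In the constraints, replace the constant by a variable satisfying that predicate. Let $\mathcal F$ consist of the resulting bodies, viewed as structures. Apply the theorem of Herwig and Lascar to the map between the supports of $\mathbf d$ and $\mathbf d'$. In the finite extension obtained, interpret the constants as in $D$. This interpretation satisfies $\Psi$, and the automorphism fixes the constants. ∎

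**Proof of Theorem 1.** Define a graph $\mathfrak T$. Its vertices are the pairs $(p,\tau)$, where $p$ is a defined predicate and $\tau$ is a set of basic formulas in the argument variables of $p$. Each edge of the ground graph on each $\Psi$-input contributes an edge between the types of its endpoints. For each predicate there are $2^{O(N\log N)}$ basic formulas, so $\mathfrak T$ has $2^{2^{O(N\log N)}}$ vertices.

For a strongly connected component $K$ of $\mathfrak T$, let $\lambda_K^p(\mathbf X)$ say that the type of $p(\mathbf X)$ belongs to $K$. This is a Boolean combination of basic formulas, and it is quantifier-free if $\Psi$ is empty. The statements $\lambda_K$ form a partition $\Lambda$.

*The partition meets the request.* The type of an atom determines whether it is an $\alpha$-atom and whether it is a $\beta$-atom. Suppose that some $K$ contains types of both kinds, and take a closed walk in $\mathfrak T$ through them. Edges of ground graphs persist when the input is extended. So we can glue, one after another, inputs that witness the edges of this walk.

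By Lemma 1, we obtain a $\Psi$-input whose ground graph has a walk from some $p(\mathbf d)$ to an atom $p(\mathbf d')$ of the same type. This walk passes through an $\alpha$-atom and a $\beta$-atom. Take the extension and the automorphism $f$ given by Lemma 2. Since the extension is finite, $f$ has some finite order $h$. The images of the walk under $f^0,\dots,f^{h-1}$ form a closed walk, contrary to feasibility.

*The partition is certified.* Take $\Gamma_K=\Pi[\lambda_K]$ and the approximator $\Phi=\Psi$. Consider an instance with a true antecedent in a model $I$ of $\Psi$, possibly infinite. Restrict the input part of $I$ to a finite nonempty set containing

- the values of the constants and of the variables of the instance, and
- witnesses for all pieces true of the argument tuples of its defined atoms.

The result is a $\Psi$-input on which the instance is active and its defined atoms have the same types as in $I$. So $\mathfrak T$ has edges from the type of each head atom to the types of the other head atoms and of the nonnegated defined body atoms.

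It follows that all head atoms belong to the part named by the guard, which gives negativity. It also follows that an edge of $\mathfrak G_{\Lambda,\Psi}(\bigcup_K\Gamma_K)$ leads from part $\lambda_K$ to part $\lambda_{K'}$ only if $K'$ is reachable from $K$ in $\mathfrak T$. Every infinite walk therefore stays in one part from some point on, which gives separability. ∎

## Proof of the Theorems on Parts and on Ordered Inputs

In the next two lemmas, $(\Pi,\Psi)$ is $(\Pi_m,\emptyset)$ or $(\Pi_<,\Psi_{\rm ord})$. Over any interpretation of its input symbols, $\Pi$ has a least model, and this model is $\lambda$-stable. We say that $y$ *follows from* $x$ if some active instance has head $y$ and has $x$ as its only defined body atom.

**Lemma 3.** *Let $\Gamma$ be a rewriting of $\Pi\cup\Psi$, let $I\models\Pi\cup\Psi\cup\Phi$, and let $U\subseteq At(I,\lambda)$ be unfounded for $\Pi\cup\Psi$. If $x,y\in U$ and $y$ follows from $x$, then $[x]$ is reachable from $[y]$ in $\mathfrak G_{\Lambda,\Phi}(\Gamma)$.*

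*Proof.* Let $V$ consist of the atoms $z\in U$ such that $[z]$ is reachable from $[y]$, possibly by the empty walk. By the Restriction Property, $V$ is unfounded for $\Gamma$, and hence for $\Pi\cup\Psi$. We have $y\in V$. If $x\notin V$, the instance deriving $y$ from $x$ fails in $\langle At(I)\setminus V,I\rangle$. So $x\in V$. ∎

An *$h$-chain* on an input is a sequence of atoms that starts with $p(o)$ and in which each atom follows from its predecessor by (5) or (6). It must contain $h$ atoms with predicate $p$. Any two of them have a $q$-atom between them.

**Lemma 4.** *If some $\Psi$-input has an $h$-chain, then every certified partition that meets $(p,q)$ has at least $h$ parts. This also holds for infinite rewritings and approximators.*

*Proof.* Let $D$ be that input, and let $\Lambda$ be certified by the rewriting $\Gamma$ and the approximator $\Phi$. For $t\ge1$, extend $D$ by new elements $d_1,\dots,d_t$, placed last in the order if there is one. Redefine $s$ as $\{d_1\}$ and $e$ as the path $d_1\to\dots\to d_t\to o$. Let $I_t$ be the least model of $\Pi$ over this input. It satisfies $\Psi$ and $\Phi$, and it makes every atom of the chain true.

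Let $I$ be a nonprincipal ultraproduct of the $I_t$, with the elements of $D$ embedded diagonally. By Łoś's theorem:

- $I\models\Pi\cup\Psi\cup\Phi$;
- the atoms of the chain are true in $I$, and each follows from its predecessor;
- no part contains both a true $p$-atom and a true $q$-atom;
- no finite $e$-path leads from an element of $s$ to $o$.

Let $M$ be the set of defined atoms in the least model of $\Pi$ over the input part of $I$. By the last item, $g(o)\notin M$, so $M$ contains no $p$-atom or $q$-atom. The set $At(I,\lambda)\setminus M$ is unfounded and contains the whole chain. By Lemma 3, the vertex of each atom of the chain reaches the vertices of all earlier atoms.

Suppose that two $p$-atoms of the chain lie in the same part. Then they have the same vertex. A closed walk passes through that vertex and through the vertex of a $q$-atom between them, which lies in another part. Repeating this walk contradicts separability. So the $h$ atoms with predicate $p$ lie in distinct parts. ∎

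Rules (5) use the familiar device of binary digits addressed by tuples. Hanisch and Krötzsch (2026) use a related encoding for a doubly exponential lower bound on static filtering.

**Proof of Theorem 2.** We first show that no $p$-atom lies on a cycle of a ground graph. Edges from $g$-atoms lead only to $g$-atoms. If $0$ and $1$ denote the same element, no edge enters a $p$-atom.

Otherwise, let $v(d)$ be the number whose binary digits, most significant first, are the truth values of $\mathit{bit}(d,\mathbf z)$ for $\mathbf z\in\{0,1\}^m$ in lexicographic order. Consider a path from $p(d')$ to $p(d)$ whose interior consists of $q$-atoms. Read backwards, it starts at position $(0,\dots,0)$ and moves through consecutive positions at which the digits of $d$ and $d'$ agree. It ends at a position where $d$ has digit $0$ and $d'$ has digit $1$. Hence $v(d)<v(d')$, and there is no cycle through a $p$-atom.

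So the request is feasible. By Proposition 1, the partition into $p$-atoms and all other defined atoms decomposes $\Pi_m$.

For the lower bound, take an input with one element for each of the $2^{2^m}$ values of $v$. Let $0$ and $1$ be distinct, let $v(o)=0$, and let $\mathit{node}$ hold everywhere. Visiting the elements in increasing order of $v$ gives a $2^{2^m}$-chain, and Lemma 4 applies. ∎

**Proof of Theorem 3.** (a) A path from $p(d')$ through a $q$-atom to $p(d)$ requires $d<d'$. So no $p$-atom lies on a cycle, and the request is feasible. An order with $h$ elements and least element $o$ has an $h$-chain. Since $h$ is arbitrary and partitions are finite, Lemma 4 proves the claim.

(b) Define types using atomic formulas only. Two ordered inputs can be glued along tuples of the same type if we then complete the order. Within each gap of the common support, put the elements of the first input before those of the second. Both inputs remain substructures, so types and ground edges are preserved.

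Call a type *marked* if, on some ordered input, an atom of that type shares a component with an $\alpha$-atom. Let $\lambda_1$ describe the atoms of marked type, and let $\lambda_2$ describe the other defined atoms. Every $\alpha$-atom has a marked type, so $\lambda_2$ avoids $\alpha$.

Let $x$ be an atom of marked type on an ordered input $D$. Glue $D$, along the arguments of $x$, to an input witnessing the mark. In the result, every atom from the component of $x$ in $D$ shares a component with an $\alpha$-atom. So all these atoms have marked types, and by feasibility none is a $\beta$-atom. Thus $\lambda_1$ avoids $\beta$ and each component lies within one part. Proposition 1 completes the proof. ∎

## Proof of the Theorem on Key Constraints

Feasibility was shown in the introduction. Suppose that $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ meets the request and decomposes $\Pi_{\rm key}\cup\Psi$ by means of $\Phi,\Gamma_1,\dots,\Gamma_n$. We use only interpretations that satisfy both (2) and $\Psi_{\rm ord}$, so the argument covers both choices of $\Psi$.

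**Witnesses.** Let $U$ be a new unary predicate. The clauses defining satisfaction in here-and-there are first-order. So there is a sentence $\theta_j$ saying that $\{r(d):d\in U\}$ is a nonempty subset of $At(I,\lambda_j)$ that is unfounded for $\Gamma_j$. A model $I$ of $\Gamma_j$ is $\lambda_j$-stable iff no expansion $(I,U)$ satisfies $\theta_j$.

Let $k\ge1$ bound the quantifier ranks of all $\theta_j$, all sentences of $\Phi$ and the $\Gamma_j$, and all $\exists X\,\lambda_j^r(X)$. Put $R=2^{k+1}$ and $L=4R$.

We write $\equiv_k$ for agreement on sentences of rank at most $k$, and use three standard facts (Libkin 2004).

- $J\equiv_k J'$ iff Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game on $J$ and $J'$.
- Over a finite relational signature, $\equiv_k$ has finitely many classes.
- Take two finite linear orders with successor and with corresponding marked points, including the endpoints. They are $k$-equivalent if corresponding distances between consecutive marked points are equal or both at least $R$.

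**Test interpretations.** Let $w$ be a large integer, to be fixed later. Define three sets of *rows*:

$$Y_1=\{1,\dots,w\},\qquad Y_2=\{w+1,\dots,2w\},\qquad Y_0=Y_1\cup Y_2.$$

The domain consists of the triples $(t,\ell,y)$ with $t\in\{0,1,2\}$, $1\le\ell\le L$ and $y\in Y_t$, ordered lexicographically. We call $t$ the *arm* and $(t,\ell)$ the *layer* of such an element. Layer $(t,\ell)$ is adjacent to $(t,\ell+1)$, and $(0,1)$ is adjacent to $(1,1)$ and $(2,1)$. Distances between layers are measured in this tree.

The relation $e$ consists of the following paths, one for each $t\in\{1,2\}$ and $y\in Y_t$:

$$(0,L,y)\to\dots\to(0,1,y)\to(t,1,y)\to\dots\to(t,L,y).$$

Predicate $a$ holds exactly on arm 1, $b$ holds exactly on arm 2, and $r$ holds everywhere. Every $e$-edge is then a link.

For $t\in\{1,2\}$, a row of $Y_t$ is *inner* if it is at distance at least $R$ from both ends of $Y_t$. A *test interpretation* is given by inner rows $y_t,z_t\in Y_t$ for $t=1,2$. In it, $s$ holds exactly at the endpoints of the paths other than

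$$(0,L,y_1),\quad(0,L,y_2),\quad(1,L,z_1),\quad(2,L,z_2).$$

A test interpretation is a $\lambda$-stable model of $\Pi_{\rm key}\cup\Psi$ iff every path contains an element of $s$. This happens iff $y_1\ne z_1$ and $y_2\ne z_2$.

The next lemma concerns structures with this domain, order and relation $e$, and with arbitrary unary predicates. For a set $Z$ of layers, $J|Z$ denotes the substructure on those layers, expanded by a unary predicate naming each layer.

**Lemma 5.** *Suppose that $J$ and $J'$ differ only in unary predicates on a nonempty set $S$ of layers. Let $Z$ contain all layers within distance $R$ of $S$. If $J|Z\equiv_k J'|Z$, then $J\equiv_k J'$.*

*Proof.* With $m$ rounds left, Duplicator holds a set $S_m$ of layers, starting with $S_k=S$. Suppose that $m+1$ rounds are left and Spoiler plays in layer $P$.

- If $P$ is within distance $2^m$ of $S_{m+1}$, she sets $S_m=S_{m+1}\cup\{P\}$ and answers by her strategy on $Z$. Her answer lies in $P$, because layers are named.
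- Otherwise she sets $S_m=S_{m+1}$ and copies Spoiler's element.

The first case is legitimate because all of $S_m$ lies within distance $2^{k-1}+\dots+2^m<R$ of $S$. By induction, with $m$ rounds left, every copied element is at distance greater than $2^m$ from $S_m$.

At the end, the copied elements form a partial isomorphism because they lie outside $S$. The other elements form one by the strategy on $Z$. No equality or $e$-edge joins the two groups, and the order between them depends only on layers. So Duplicator wins. ∎

The *window* $W_t$ consists of the layers $(t,\ell)$ with $R<\ell\le2R$. An element is *central* if it lies in $W_0$ and its row $y$ satisfies $R<y\le2w-R$. Exactly $2R^2$ elements of $W_0$ are not central.

**Lemma 6.** *For fixed $w$, all test interpretations are $k$-equivalent. Moreover, there is an index $i$ such that $r(x)$ is a $\lambda_i$-atom in every test interpretation, for every central $x$.*

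*Proof.* Let $(I,x)$ be a test interpretation with a central element $x$ marked by a unary predicate. Both claims follow if all such structures are $k$-equivalent. Any two of them are connected by changes of three kinds.

*Changing $(y_1,y_2)$, or $z_1$, or $z_2$.* Only one layer $(t,L)$ changes. Let $Z$ consist of the layers $(t,\ell)$ with $\ell\ge3R$; these do not contain $x$. On $Z$, Duplicator keeps the layer. She chooses the row by her strategy for the order on $Y_t$, with the exceptional rows marked. All distances between consecutive marked points are at least $R$. Lemma 5 then applies.

*Changing the row of $x$.* Only the layer of $x$ changes. The layers within distance $R$ of it lie in arm 0 and do not include $(0,L)$. The same argument applies, with the row of $x$ marked.

*Changing the layer of $x$.* Duplicator copies moves in arms 1 and 2. In arm 0 she keeps the row. She chooses the index $\ell$ by her strategy for the order on $\{1,\dots,L\}$ with successor, with $1$, $L$ and the index of $x$ marked. This preserves $<$, $e$ and all unary predicates. ∎

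**Proof of Theorem 4.** Let $Z_t$ consist of the $3R$ layers $(t,\ell)$ with $\ell>R$. Let $c$ be the number of $\equiv_k$-classes over the signature with $<,e,s,a,b,r,U$ and $3R$ layer names. This number does not depend on $w$. Choose $w$ so that

$$w-2R>n\cdot2^{2R^2}\cdot c.\tag{7}$$

Take $i$ from Lemma 6. Since $\lambda_i$ avoids $\alpha$ or $\beta$, there is an arm $u\in\{1,2\}$ that carries no $\lambda_i$-atom in any test interpretation. Fix distinct inner rows $y_{3-u}$ and $z_{3-u}$. Write $I(y,z)$ for the test interpretation with $y_u=y$ and $z_u=z$. It is stable iff $y\ne z$.

Let $y$ be any of the $w-2R$ inner rows of $Y_u$. By Lemma 6, $I(y,y)$ is $k$-equivalent to a stable test interpretation, so it satisfies $\Phi$ and every $\Gamma_j$. It is not stable, so by (3) there are an index $j$ and a set $U_y$ such that $J_y=(I(y,y),U_y)$ satisfies $\theta_j$. We associate an arm $t$ with $j$.

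- If $j=i$, let $t=u$. Then $U_y$ contains no element of $W_t$.
- If $j\ne i$, let $t=0$. Then $U_y$ contains no central element.

In either case, given $j$, there are at most $2^{2R^2}$ possibilities for the restriction of $U_y$ to $W_t$. By (7), two distinct inner rows $y$ and $y'$ have the same index $j$, the same restriction to $W_t$, and

$$J_y|Z_t\equiv_k J_{y'}|Z_t.$$

Let $J$ agree with $J_{y'}$ on $Z_t$ and with $J_y$ elsewhere. The structures $J_y$ and $J_{y'}$ coincide on $W_t$. So $J$ differs from $J_y$ only on the layers $(t,\ell)$ with $\ell>2R$, and $Z_t$ contains every layer within distance $R$ of these. By Lemma 5, $J\equiv_k J_y$, and therefore $J\models\theta_j$.

The interpretation underlying $J$ is $I(y',y)$ if $t=0$, and $I(y,y')$ if $t=u$. Since $y\ne y'$, it is a $\lambda$-stable model of $\Pi_{\rm key}\cup\Psi$. By (3), it is a $\lambda_j$-stable model of $\Gamma_j$. This contradicts $J\models\theta_j$. ∎
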